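# A short proof of the representation theorem for general spatio-temporal factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barigozzi, La Vecchia and Liu (2023) proved that an infinite dimensional random field on a lattice follows a General Spatio-Temporal Factor Model (GSTFM) with $q$ factors if and only if $q$ eigenvalues of its spectral density diverge and the next one is essentially bounded. We give a short and self-contained proof. First, a Cholesky factorization replaces the nested spectral density matrices by an increasing sequence of operators on one fixed space. Second, a trace inequality shows that their leading spectral projections converge at almost every frequency. Third, the factors, the loadings and the idiosyncratic component are written explicitly in terms of the limit. The spectral density need not be positive definite. The argument also gives an error bound for population dynamic principal components.

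*MSC2020 subject classifications:* 62H25, 62M15, 62M40.

*Keywords:* factor models, high-dimensional random fields, spectral analysis, spectral projections.

## 1. Introduction

### 1.1. Factor structure in large spatio-temporal panels

Consider many variables, each recorded over time at the sites of a spatial lattice. A factor model splits every variable into a common part, driven by a few shocks shared by the whole panel, and a weakly cross-correlated idiosyncratic part. Neither part is observed, so one wants to recognize from the observed random field (rf) whether such a splitting exists.

The main theorem of Barigozzi, La Vecchia and Liu (2023), henceforth BLL, gives the criterion: an eigen-gap in the spectral density (BLL, Theorem 4.1). Necessity follows from Weyl's inequality. Sufficiency is the hard direction, because the shocks must be constructed. In BLL it rests on twelve lemmas and propositions in three appendices, and on a separate theorem about the convergence of principal components.

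### 1.2. Our contributions in brief

(i) We prove the theorem from two elementary lemmas; see Theorem 4.1. We factor the spectral density of the first $n$ variables as $A_nA_n^\dagger$ and work with $A_n^\dagger A_n$. These operators have the same non-zero eigenvalues as the spectral densities, but they act on a fixed space and increase with $n$. We take the limit of their spectral projections and choose a basis only afterwards.

(ii) The proof does not use the positive definiteness required in BLL, Assumption 3.3.

(iii) We also give short proofs of the two companion results of BLL: identification (Corollary 4.2) and convergence of dynamic principal components (Theorem 5.1), the latter with an explicit error bound. Neither is used to prove the main theorem. The estimation theory of BLL is outside our scope.

### 1.3. Related work

The eigen-gap criterion is due to Chamberlain and Rothschild (1983) for static models and to Forni and Lippi (2001) for time series. The proof in BLL carries the scheme of Forni and Lippi over to $\mathbb Z^3$, and these two proofs are the closest to ours. We know of no shorter one for the dynamic statement. The recent account of Gersing et al. (2026), for instance, still refers to Forni and Lippi for it.

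The static statement has been revisited by Bottegal and Picci (2015), Gersing (2023) and Barigozzi and Hallin (2024), and extended to functional data by Tavakoli, Nisol and Hallin (2021). Hallin and Lippi (2013) obtain a common–idiosyncratic decomposition in the time domain. As BLL point out, that approach does not by itself supply a $q$-dimensional white noise.

Our tools have known sources. The inequality in our Lemma B.1 is a basis-free form of estimates that go back to Forni and Lippi (see BLL, Lemmas B.1 and C.2), and is of the $\sin\Theta$ type of Davis and Kahan (1970). Describing a shift-invariant space frequency by frequency, through Gram and dual Gram matrices, is standard in harmonic analysis (Helson, 1964; Ron and Shen, 1995). In sample factor analysis, the exchange of $AA^\dagger$ for $A^\dagger A$ is familiar from Connor and Korajczyk (1986). Our contribution is to combine these tools so that the rest of the earlier construction becomes unnecessary. No result on factor models is used in the proofs.

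### 1.4. Outline

Section 2 shows the idea in an example and Section 3 fixes the setting. Sections 4 and 5 state the results, and Section 6 concludes. The proofs are in the appendices. The whole proof of the main theorem consists of Appendix A and Appendices B.1–B.3.

### 1.5. Notation

Let $\Theta=[-\pi,\pi)^3$, let $\mu$ be Lebesgue measure on $\Theta$ divided by $8\pi^3$, and let $e_\varsigma(\theta)=e^{i\langle\varsigma,\theta\rangle}$ for $\varsigma\in\mathbb Z^3$. Relations between functions of $\theta$ hold almost everywhere (a.e.), and we often omit the argument.

We write $\mathbb H$ for the Hilbert space of square-summable complex *row* sequences. Bounded operators on $\mathbb H$ are infinite matrices acting on the right, and $\dagger$ denotes the conjugate transpose. Measurability is understood entrywise. The relation $D\le E$ means that $E-D$ is non-negative definite, and $\|D\|_F^2=\operatorname{tr}(DD^\dagger)$. For $D\ge0$ of finite rank, $\nu_j(D)$ is its $j$-th largest eigenvalue, taken to be zero if $j$ exceeds the rank. All projections are orthogonal.

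## 2. Motivating example

Let $x_{\ell\varsigma}=u_\varsigma+\varepsilon_{\ell\varsigma}$, where all the variables $u_\varsigma$ and $\varepsilon_{\ell\varsigma}$ are centred and orthonormal. The spectral density of the first $n$ components has eigenvalues $n+1,1,\dots,1$ and leading eigenvector $n^{-1/2}(1,\dots,1)$. Padded with zeros, these eigenvectors have no norm limit in $\mathbb H$, and neither do the projections onto them.

Now represent $x_\ell$ by its row of coefficients $a_\ell$ with respect to $(u,\varepsilon_1,\varepsilon_2,\dots)$, and put $S_n=\sum_{\ell\le n}a_\ell^\dagger a_\ell$. The non-zero eigenvalues are unchanged, but the leading eigenvector is
$$
(n^2+n)^{-1/2}\,(n,\underbrace{1,\dots,1}_{n},0,\dots).
$$
It converges to $(1,0,0,\dots)$, which represents the factor $u$. The corresponding projections satisfy $\|\Pi_n-\Pi\|_F^2=2/(n+1)$. Lemma B.1 shows that an eigen-gap always forces such convergence, and this example attains its bound.

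## 3. Basic theory of random fields

Let $x=\{x_{\ell\varsigma}:\ell\in\mathbb N,\ \varsigma\in\mathbb Z^3\}$ be a family of square-integrable complex random variables, and let $\mathcal X$ be its closed linear span. Orthogonality always refers to the inner product $\mathrm E(y\bar z)$. We assume homostationarity and the existence of a spectral density.

**Assumption 3.1.** The $x_{\ell\varsigma}$ have mean zero, and there are integrable functions $\sigma_{\ell k}$ such that
$$
\mathrm E(x_{\ell\varsigma}\bar x_{k\varsigma'})=\int_\Theta e_{\varsigma-\varsigma'}\,\sigma_{\ell k}\,d\mu
\qquad\text{for all }\ell,k,\varsigma,\varsigma'.
$$

This is implied by Assumptions 3.1 and 3.2 of BLL. The spectral density $\Sigma_n^x=(\sigma_{\ell k})_{\ell,k\le n}$ of $\boldsymbol x_{n\varsigma}=(x_{1\varsigma},\dots,x_{n\varsigma})^\top$ is non-negative definite a.e. Its eigenvalues $\lambda_{nj}^x=\nu_j(\Sigma_n^x)$ are measurable and, by interlacing, non-decreasing in $n$. We put
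$$
\lambda_j^x(\theta)=\lim_{n\to\infty}\lambda^x_{nj}(\theta)\in[0,\infty],
$$
and use the same notation for other rf.

The next two notions are needed only for the companion results. Let $\alpha:\Theta\to\mathbb C^n$ be a measurable row with $\int\alpha(I_n+\Sigma^x_n)\alpha^\dagger d\mu<\infty$. If $\alpha=\sum_\kappa\alpha_\kappa e_{-\kappa}$ is a trigonometric polynomial, the *filtered rf* is $\underline\alpha(L)\boldsymbol x_{n\varsigma}=\sum_\kappa\alpha_\kappa\boldsymbol x_{n,\varsigma-\kappa}$. For general $\alpha$ it is defined, as usual, by continuity in the seminorm $(\int\alpha\Sigma_n^x\alpha^\dagger d\mu)^{1/2}$.

The *aggregation space* $\mathcal G(x)$ is the set of mean-square limits of sequences $\underline\alpha_n(L)\boldsymbol x_{n\varsigma}$ with $\int\|\alpha_n\|^2d\mu\to0$. It does not depend on $\varsigma$, since multiplication by $e_\varsigma$ preserves norms.

## 4. The General Spatio-Temporal Factor Model

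**Definition 4.1 ($q$-GSTFM).** Let $q\ge0$ be an integer. The rf $x$ follows a $q$-GSTFM if there are a centred orthonormal family $u=\{u_{j\varsigma}:1\le j\le q,\ \varsigma\in\mathbb Z^3\}$, that is, a $q$-dimensional orthonormal white noise, and an rf $\xi$ satisfying Assumption 3.1, such that:

(i) $x_{\ell\varsigma}=\chi_{\ell\varsigma}+\xi_{\ell\varsigma}$, where $\chi_{\ell\varsigma}=\sum_{\kappa\in\mathbb Z^3}\sum_{j=1}^q\mathrm b_{\ell j,\kappa}\,u_{j,\varsigma-\kappa}$;

(ii) for each $\ell$, the row $b_\ell$ with entries $b_{\ell j}=\sum_\kappa\mathrm b_{\ell j,\kappa}e_{-\kappa}$ satisfies $\int\|b_\ell\|^2d\mu<\infty$;

(iii) $\xi_{\ell\varsigma}$ is orthogonal to $u_{j\varsigma'}$ for all $\ell,j,\varsigma,\varsigma'$;

(iv) $\lambda_1^\xi$ is essentially bounded;

(v) $\lambda_q^\chi=\infty$ a.e.

Here and below, conditions on the $q$-th eigenvalue are void when $q=0$. The main result is the following.

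**Theorem 4.1.** *Under Assumption 3.1, the rf $x$ follows a $q$-GSTFM if and only if*

*(i) $\lambda_{q+1}^x$ is essentially bounded, and*

*(ii) $\lambda_q^x=\infty$ a.e.*

For sufficiency, we identify $x_{\ell\varsigma}$ with the function $e_\varsigma a_\ell$, where $a_\ell(\theta)$ is the $\ell$-th row of the Cholesky factor of the spectral density. The leading spectral projections of $\sum_{\ell\le n}a_\ell^\dagger a_\ell$ converge to a projection $\Pi(\theta)$ of rank $q$. The factor model is then the identity
$$
a_\ell=a_\ell\Pi+a_\ell(I-\Pi),
$$
and an orthonormal basis of the range of $\Pi$ gives the white noise.

**Remark 4.1 (Comparison with the earlier proof).** Four parts of the argument in BLL are no longer needed.

- Principal components are determined only up to rotation and must be realigned along a subsequence (BLL, Lemmas B.2 and B.4). Projections have no such ambiguity.
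- The white noise is assembled from countably many frequency sets on which divergence is uniform (BLL, Proposition B.5). Our limit is taken at a fixed frequency and requires no uniformity.
- The span of the noise is identified with $\mathcal G(x)$ through subsequences of cross-spectra and a determinant argument (BLL, Lemma B.3 and Proposition B.6). Our existence proof does not involve $\mathcal G(x)$.
- A second limiting procedure bounds the spectrum of the residual (BLL, Appendix C and Proposition B.8). Here that bound passes directly to the limit $\Pi$.

The representation is unique.

**Corollary 4.2.** *In any $q$-GSTFM representation of $x$, we have $\overline{\operatorname{span}}(u)=\overline{\operatorname{span}}(\chi)=\mathcal G(x)$ and $\chi_{\ell\varsigma}=\operatorname{proj}(x_{\ell\varsigma}\mid\mathcal G(x))$. Moreover, $q$, $\chi$ and $\xi$ are determined by $x$.*

**Remark 4.2 (The wording of the definition).** Definition 4.1 is the one used in the proofs of BLL. Their printed Definition 4.5 differs in two details. It imposes (iii) only for $\varsigma\ne\varsigma'$, and, through their Assumption 3.1, it asks for $\operatorname{Var}(\xi_{\ell\varsigma})>0$. Theorem 4.1 also holds for that wording, under their standing assumption $\operatorname{Var}(x_{\ell\varsigma})>0$. This is shown in Appendix B.5.

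**Remark 4.3 (Real fields).** If $x$ is real, then so are the rf $u$, $\chi$ and $\xi$ that we construct; see Appendix B.5.

## 5. Recovering the common component

Let $1\le q\le n$. Let $P_n(\theta)$ be a measurable $q\times n$ matrix whose rows are orthonormal eigenvectors of $\Sigma_n^x(\theta)$ for its $q$ largest eigenvalues. For $\ell\le n$, let $K_{n\ell}$ be the $\ell$-th row of $P_n^\dagger P_n$. The dynamic principal component approximation of $\chi_{\ell\varsigma}$ is
$$
\chi^{(n)}_{\ell\varsigma}=\underline K_{n\ell}(L)\boldsymbol x_{n\varsigma}.
$$
The following is a quantitative form of BLL, Theorem 5.1.

**Theorem 5.1.** *Let Assumption 3.1 and conditions (i) and (ii) of Theorem 4.1 hold. Then*
$$
\mathrm E\big|\chi^{(n)}_{\ell\varsigma}-\chi_{\ell\varsigma}\big|^2\le
4\int_\Theta\sigma_{\ell\ell}\,\min\Big\{1,\ \frac{q\,\lambda^x_{q+1}}{\lambda^x_{nq}}\Big\}\,d\mu ,
$$
*where the minimum is read as $1$ if $\lambda_{nq}^x=0$. For each $\ell$, the right-hand side tends to zero as $n\to\infty$.*

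## 6. Conclusions

The representation theorem reduces to one fact about increasing sequences of finite-rank operators, applied at each frequency. The dimension of the lattice plays no role, and the proof is the same on $\mathbb Z^d$. For $d=1$ it gives the theorem of Forni and Lippi (2001). With a single site and a single frequency it gives the static eigen-gap criterion.

## Appendix A. A preparatory result on infinite dimensional random fields

For a.e. $\theta$, all the matrices $\Sigma_n^x(\theta)$ are non-negative definite. At such $\theta$, run the Cholesky recursion
$$
a_{kk}=\Big(\sigma_{kk}-\sum_{j<k}|a_{kj}|^2\Big)^{1/2},\qquad
a_{\ell k}=\frac{\sigma_{\ell k}-\sum_{j<k}a_{\ell j}\bar a_{kj}}{a_{kk}}\quad(\ell>k),
$$
with $a_{\ell k}=0$ for $\ell<k$. If $a_{kk}=0$, set $a_{\ell k}=0$. The numerator then vanishes too, because it lies in the column of a zero diagonal entry of a non-negative definite Schur complement.

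The rows $a_\ell=(a_{\ell1},a_{\ell2},\dots)\in\mathbb H$ are measurable and satisfy $a_\ell a_k^\dagger=\sigma_{\ell k}$. Let $\mathbb H(\theta)$ be the closed span of $a_1(\theta),a_2(\theta),\dots$, and let
$$
\mathcal K=\{f\in L_2(\Theta,\mu;\mathbb H): f(\theta)\in\mathbb H(\theta)\text{ a.e.}\}.
$$
This subspace is closed, since $L_2$-convergent sequences have a.e. convergent subsequences.

**Lemma A.1.** *Under Assumption 3.1, there is a unitary map $\mathcal J:\mathcal K\to\mathcal X$ with $\mathcal J[e_\varsigma a_\ell]=x_{\ell\varsigma}$. For $f,g\in\mathcal K$, the rf $\mathcal J[e_\varsigma f]$ and $\mathcal J[e_\varsigma g]$ are centred and jointly homostationary, with cross-spectral density $fg^\dagger$.*

*Proof.* By Assumption 3.1, the functions $e_\varsigma a_\ell$ have the same inner products as the variables $x_{\ell\varsigma}$. So $\mathcal J$ exists once we show that they span a dense subspace of $\mathcal K$. Let $f\in\mathcal K$ be orthogonal to all of them. Then all Fourier coefficients of the integrable functions $fa_\ell^\dagger$ vanish. Hence $f(\theta)\perp\mathbb H(\theta)$ a.e., and $f=0$.

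For the last assertion, every element of $\mathcal X$ is centred, and the inner product of $e_\varsigma f$ and $e_{\varsigma'}g$ is $\int e_{\varsigma-\varsigma'}fg^\dagger d\mu$. ∎

## Appendix B. Proof of results of Section 4

### B.1. Two facts from linear algebra

We use the following standard facts (Horn and Johnson, 2013, Theorems 1.3.22 and 4.3.1).

(a) If $C$ has finite rank, then $CC^\dagger$ and $C^\dagger C$ have the same non-zero eigenvalues, with multiplicities.

(b) (Weyl's inequality.) If $D,E\ge0$ have finite rank, then $\nu_j(D)\le\nu_j(D+E)\le\nu_j(D)+\nu_1(E)$.

### B.2. Proof of Theorem 4.1: sufficient condition

**Lemma B.1.** *Let $0\le S_1\le S_2\le\cdots$ be finite-rank operators on $\mathbb H$, and let $q\ge1$. Suppose that $\nu_q(S_n)\to\infty$ and that $\nu_{q+1}(S_n)\le M<\infty$ for all $n$. Let $\Pi_n$ be the projection onto the span of the eigenvectors of $S_n$ with eigenvalue greater than $M$. Then $\Pi_n$ converges in $\|\cdot\|_F$ to a projection $\Pi$ of rank $q$, and*
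$$
(I-\Pi)S_m(I-\Pi)\le MI\qquad\text{for every }m. \tag{B.1}
$$
*Moreover, $\|\Pi_m-\Pi\|_F^2\le2qM/\nu_q(S_m)$ whenever $\nu_q(S_m)>M$.*

*Proof.* For $n\ge m$, monotonicity and the definition of $\Pi_n$ give
$$
(I-\Pi_n)S_m(I-\Pi_n)\le(I-\Pi_n)S_n(I-\Pi_n)\le MI. \tag{B.2}
$$
Suppose that $\nu_q(S_m)>M$. Then $\Pi_m$ and $\Pi_n$ both have rank $q$, and $\nu_q(S_m)\Pi_m\le S_m$. By (B.2), the operator $(I-\Pi_n)\Pi_m(I-\Pi_n)$ has norm at most $M/\nu_q(S_m)$. Its rank is at most $q$, and its trace is $q-\operatorname{tr}(\Pi_m\Pi_n)$. Therefore
$$
\|\Pi_m-\Pi_n\|_F^2=2q-2\operatorname{tr}(\Pi_m\Pi_n)\le\frac{2qM}{\nu_q(S_m)}. \tag{B.3}
$$
So $(\Pi_n)$ is a Cauchy sequence. It converges in $\|\cdot\|_F$, and hence in operator norm. The limit $\Pi$ is self-adjoint and idempotent with $\|\Pi\|_F^2=q$, so it is a projection of rank $q$. Letting $n\to\infty$ in (B.2) and (B.3) gives the two inequalities. ∎

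Now assume (i) and (ii) of Theorem 4.1. If $q=0$, take $\xi=x$. Let $q\ge1$.

*Step 1: the limit projection.* Let $A_n(\theta)$ be the matrix with rows $a_1(\theta),\dots,a_n(\theta)$. Then $\Sigma_n^x=A_nA_n^\dagger$, and the operators
$$
S_n=A_n^\dagger A_n=\sum_{\ell\le n}a_\ell^\dagger a_\ell
$$
increase with $n$. By fact (a), $\nu_j(S_n)=\lambda_{nj}^x$. So for a.e. $\theta$, Lemma B.1 applies with $M=\lambda_{q+1}^x(\theta)$ and yields a projection $\Pi(\theta)$ of rank $q$. Its range lies in the closed space $\mathbb H(\theta)$, because the range of every $\Pi_n(\theta)$ does.

*Step 2: a measurable basis.* By the Weierstrass theorem, there are polynomials $p_k$ that converge pointwise on $\mathbb R$ to the indicator of $(0,\infty)$. Thus
$$
\Pi=\lim_n\lim_k\,p_k(S_n-\lambda^x_{q+1}I)
$$
is measurable. Apply the Gram–Schmidt procedure to the rows of $\Pi(\theta)$, selecting at each step the first row with non-zero residual. The selected index is a measurable function of $\theta$, so the resulting unit rows $v_1,\dots,v_q$ are measurable and belong to $\mathcal K$. The matrix $V$ with these rows satisfies $VV^\dagger=I_q$ and $V^\dagger V=\Pi$.

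*Step 3: the model.* Define
$$
u_{j\varsigma}=\mathcal J[e_\varsigma v_j],\qquad
\chi_{\ell\varsigma}=\mathcal J[e_\varsigma a_\ell\Pi],\qquad
\xi_{\ell\varsigma}=\mathcal J[e_\varsigma a_\ell(I-\Pi)],\qquad
b_\ell=a_\ell V^\dagger .
$$
By Lemma A.1, $\xi$ satisfies Assumption 3.1. The rf $u$ has spectral density $VV^\dagger=I_q$, so it is an orthonormal white noise. We check the five conditions of Definition 4.1.

(i)–(ii) Clearly $x=\chi+\xi$. The function $\|b_\ell\|^2\le\|a_\ell\|^2=\sigma_{\ell\ell}$ is integrable, so each $b_{\ell j}$ has an $L_2$-convergent expansion $\sum_\kappa\mathrm b_{\ell j,\kappa}e_{-\kappa}$. Since $\|v_j(\theta)\|=1$,
$$
e_\varsigma a_\ell\Pi=e_\varsigma b_\ell V=\sum_\kappa\sum_{j=1}^q\mathrm b_{\ell j,\kappa}\,e_{\varsigma-\kappa}v_j\qquad\text{in }\mathcal K .
$$
Applying $\mathcal J$ gives the required expansion of $\chi_{\ell\varsigma}$.

(iii) The cross-spectral density of $\xi_\ell$ and $u_j$ is $a_\ell(I-\Pi)v_j^\dagger=0$.

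(iv) By fact (a), $\Sigma_n^\xi=A_n(I-\Pi)A_n^\dagger$ has the same non-zero eigenvalues as $(I-\Pi)S_n(I-\Pi)$. Hence (B.1) gives $\lambda_1^\xi\le\lambda_{q+1}^x$, which is essentially bounded.

(v) Since $\Sigma_n^x=\Sigma_n^\chi+\Sigma_n^\xi$, fact (b) gives $\lambda_{nq}^\chi\ge\lambda_{nq}^x-\lambda_1^\xi\to\infty$ a.e. ∎

### B.3. Proof of Theorem 4.1: necessary condition

Let $B_n$ be the $n\times q$ matrix with rows $b_1,\dots,b_n$. By (i)–(iii) of Definition 4.1, $\Sigma_n^x=\Sigma_n^\chi+\Sigma_n^\xi$, where $\Sigma_n^\chi=B_nB_n^\dagger$ has rank at most $q$. Fact (b) gives
$$
\lambda_{n,q+1}^x\le\lambda_{n1}^\xi,\qquad\lambda_{nq}^x\ge\lambda_{nq}^\chi .
$$
Let $n\to\infty$ and use (iv) and (v). This completes the proof of Theorem 4.1. ∎

### B.4. Proof of Corollary 4.2

Take any $q$-GSTFM representation, and let $C=\operatorname{ess\,sup}\lambda_1^\xi$. For every filter $\alpha$,
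$$
\underline\alpha(L)\boldsymbol x_{n\varsigma}=\underline\alpha(L)\boldsymbol\chi_{n\varsigma}+\underline\alpha(L)\boldsymbol\xi_{n\varsigma},
\qquad
\mathrm E|\underline\alpha(L)\boldsymbol\xi_{n\varsigma}|^2\le C\int\|\alpha\|^2d\mu. \tag{B.4}
$$
The identity extends from trigonometric polynomials because $\Sigma_n^\chi,\Sigma_n^\xi\le\Sigma_n^x$. It follows that $\mathcal G(x)\subseteq\overline{\operatorname{span}}(\chi)\subseteq\overline{\operatorname{span}}(u)$.

For the reverse inclusion we may assume $n\ge q\ge1$. Put
$$
R_n=(I_q+B_n^\dagger B_n)^{-1},\qquad W_n=R_nB_n^\dagger,\qquad \eta_n=\int(1+\lambda_{nq}^\chi)^{-1}d\mu .
$$
By (v) and dominated convergence, $\eta_n\to0$. We have
$$
I_q-W_nB_n=R_n,\qquad W_nW_n^\dagger\le R_n,\qquad R_n^2\le R_n\le(1+\lambda_{nq}^\chi)^{-1}I_q .
$$
So, by (B.4) and (iii), the $j$-th row $w_{nj}$ of $W_n$ is a bounded filter with
$$
\int\|w_{nj}\|^2d\mu\le\eta_n,\qquad
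\mathrm E|\underline w_{nj}(L)\boldsymbol x_{n\varsigma}-u_{j\varsigma}|^2\le(1+C)\eta_n .
$$
Hence every $u_{j\varsigma}$ lies in $\mathcal G(x)$. The set $\mathcal G(x)$ is a linear space, and a diagonal argument, with filters padded by zeros, shows that it is closed. The three spaces therefore coincide.

Since $\xi_{\ell\varsigma}\perp\overline{\operatorname{span}}(u)$, the variable $\chi_{\ell\varsigma}$ is the projection of $x_{\ell\varsigma}$ on $\mathcal G(x)$. This determines $\chi$ and $\xi$. By Theorem 4.1, $q$ is the number of indices $j$ with $\lambda_j^x=\infty$ a.e. ∎

### B.5. Proof of the claims in Remarks 4.2 and 4.3

*Remark 4.2.* Let $y=y'+y''$, where each of the three rf satisfies Assumption 3.1. No orthogonality or joint stationarity is assumed. We claim that
$$
\lambda_{nj}^y\le2\lambda_{nj}^{y'}+2\lambda_{n1}^{y''}\quad\text{a.e.} \tag{B.5}
$$
Fix a row $c\in\mathbb C^n$ and put $g=c(2\Sigma_n^{y'}+2\Sigma_n^{y''}-\Sigma_n^y)c^\dagger$. For a scalar trigonometric polynomial $p$, filter the three rf by $pc$. The inequality $|z'+z''|^2\le2|z'|^2+2|z''|^2$ then gives $\int|p|^2g\,d\mu\ge0$.

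Translates of the Fejér kernels have the form $|p|^2$, so the Fejér means of $g$ are non-negative. They converge to $g$ in $L_1$, so $g\ge0$ a.e. Letting $c$ range over a countable dense set gives $\Sigma_n^y\le2\Sigma_n^{y'}+2\Sigma_n^{y''}$ a.e., and fact (b) yields (B.5).

Applying (B.5) to $x=\chi+\xi$ and to $\chi=x-\xi$ gives
$$
\lambda_{n,q+1}^x\le2\lambda_{n1}^\xi,\qquad\lambda_{nq}^\chi\le2\lambda_{nq}^x+2\lambda_{n1}^\xi .
$$
Thus necessity holds without any form of (iii).

For sufficiency, if $q=0$ then $\xi=x$ already has positive variances. If $q\ge1$, start from the model of Appendix B.2. Put $c_\ell=2^{-\ell}$ if $\operatorname{Var}(\xi_{\ell\varsigma})=0$, and $c_\ell=0$ otherwise. Define
$$
\xi'_{\ell\varsigma}=\xi_{\ell\varsigma}+c_\ell u_{1\varsigma},\qquad\chi'_{\ell\varsigma}=\chi_{\ell\varsigma}-c_\ell u_{1\varsigma}.
$$
Conditions (i) and (ii) persist. Each $\xi'_{\ell\varsigma}$ has positive variance and is orthogonal to $u_{j\varsigma'}$ for $\varsigma'\ne\varsigma$. Since $\sum_\ell c_\ell^2\le1$, we have $\lambda_1^{\xi'}\le\lambda_1^\xi+1$, which gives (iv). Condition (v) follows from (B.5) applied to $x=\chi'+\xi'$. ∎

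*Remark 4.3.* Write $f^*(\theta)=\overline{f(-\theta)}$. If $x$ is real, then $\sigma_{\ell k}^*=\sigma_{\ell k}$. The Cholesky recursion, the spectral projections, their limit and the Gram–Schmidt procedure all commute with entrywise conjugation. Hence $a_\ell^*=a_\ell$, $\Pi^*=\Pi$ and $v_j^*=v_j$.

The conjugate-linear isometry $f\mapsto f^*$ fixes every $e_\varsigma a_\ell$, so $\mathcal J[f^*]=\overline{\mathcal J[f]}$ on $\mathcal K$. It also fixes the functions that define $u$, $\chi$ and $\xi$. These rf are therefore real. ∎

## Appendix C. Proof of results of Section 5

*Proof of Theorem 5.1.* By Corollary 4.2, $\chi$ is the rf constructed in Appendix B.2. For every filter $\alpha$ we have $\underline\alpha(L)\boldsymbol x_{n\varsigma}=\mathcal J[e_\varsigma\alpha A_n]$, first for trigonometric polynomials and then by continuity. Therefore
$$
\mathrm E\big|\chi^{(n)}_{\ell\varsigma}-\chi_{\ell\varsigma}\big|^2=\int\|K_{n\ell}A_n-a_\ell\Pi\|^2d\mu .
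$$
Since $P_n^\dagger P_n\Sigma_n^xP_n^\dagger P_n\le\Sigma_n^x$, we have $\|K_{n\ell}A_n\|^2\le\sigma_{\ell\ell}$. The integrand is thus at most $4\sigma_{\ell\ell}$. This is the asserted bound at frequencies where $\lambda_{nq}^x\le\lambda_{q+1}^x$.

Where $\lambda_{nq}^x>\lambda_{q+1}^x$, the singular value decomposition of $A_n$ gives $P_n^\dagger P_nA_n=A_n\Pi_n$. Hence $K_{n\ell}A_n=a_\ell\Pi_n$, and by Lemma B.1 the integrand is also at most
$$
\sigma_{\ell\ell}\,\|\Pi_n-\Pi\|_F^2\le2q\,\sigma_{\ell\ell}\,\lambda_{q+1}^x/\lambda_{nq}^x .
$$
Together these bounds prove the inequality. Its right-hand side tends to zero by dominated convergence. ∎
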